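\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Rbb}{\mathbb R}
\newcommand{\Hbb}{\mathbb H}
\newcommand{\Nbb}{\mathbb N}
\newcommand{\xb}{\mathbf x}
\newcommand{\xt}{\tilde{\mathbf x}}
\newcommand{\wb}{\mathbf w}
\newcommand{\db}{\mathbf d}
\newcommand{\ab}{\mathbf a}
\newcommand{\eb}{\mathbf e}
\newcommand{\pb}{\mathbf p}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\mub}{\boldsymbol\mu}
\newcommand{\one}{\mathbf 1}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Jcal}{\mathcal J}
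\newcommand{\Gcal}{\mathcal G}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{ADMM for the $L_{0/1}$-SVM Learns without Converging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies, on large random samples, the ADMM algorithm of Zhu and Shi for the Support Vector Machine (SVM) with the $(0,1)$ loss. For any dictionary of Gaussian kernels, noisy labels and fixed parameters, every possible limit of the algorithm is a constant classifier. Useful runs therefore never converge. We show that their multipliers oscillate, and that for a fixed kernel the oscillation makes the iterates descend an explicit continuous loss of height $\pi^2/12$. For the linear kernel, log-concave inputs and Massart noise, every suitably scaled start that beats the constant classifiers leads to nearly the Bayes error and nearly the global minimum in polynomially many iterations, and the run does not converge. With $m$ samples this holds for penalty parameters up to $m^{4/3}/\log^4 m$, and it fails beyond $m^{4/3}$.
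\end{abstract}

\section{Introduction}

The support vector machine (SVM) of \citet{cortes} learns a binary classifier from data $(\xb_i,y_i)\in\Rbb^n\times\{-1,1\}$, $i=1,\dots,m$. One fixes a reproducing kernel Hilbert space (RKHS) $\Hbb$ with kernel $\kappa$ and predicts with the sign of $F_z:=f+b$, where $z=(f,b)\in\Hbb\times\Rbb$. The most direct way to choose $z$ is to count margin violations:
\begin{equation}\label{eq:problem}
\min_z\ J(z):=\frac12\|f\|^2+C\sum_i \one\{v_i(z)>0\},\qquad v_i(z):=1-y_iF_z(\xb_i).
\end{equation}
This is the $L_{0/1}$-SVM. Its bounded loss is attractive when labels are noisy, but the problem is discontinuous and nonconvex.

Interest in \eqref{eq:problem} has grown since \citet{wang} introduced \emph{proximal stationary} (P-stationary) points for the linear case and computed them by the Alternating Direction Method of Multipliers (ADMM). \citet{zhushi} carried this program over to multiple kernel learning (MKL), in the framework of \citet{simplemkl}. They showed that \emph{if} their algorithm converges, then its limit is P-stationary and locally optimal, and they posed convergence as an open question. The general theory of nonconvex ADMM does not answer it. That theory needs a large penalty parameter together with a smooth block \citep{lipong,wyz,themelis} or, in the recent work of \citet{lin}, a Lipschitz nonsmooth term. Local optimality also says little about a classifier, because the local minimizers of \eqref{eq:problem} are just hard-margin solutions on subsets of the data \citep{zhang}. Two questions thus remain: does the algorithm converge, and why should it classify well?

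We show that on large samples it classifies well in a regime where it cannot converge. Let $\rho$ be the penalty parameter and $\delta:=\sqrt{2C/\rho}$. Our contributions are the following.
\begin{itemize}
\item For any Gaussian dictionary, noisy labels and fixed $(C,\rho)$, all P-stationary points are constant classifiers when $m$ is large (Theorem~\ref{thm:collapse}).
\item The multiplier of a point with $0<v_i<\delta$ grows, is reset to zero, and grows again. On average it acts as the derivative of the \emph{implicit loss}
\begin{equation}\label{eq:loss}
\mathcal L_\delta(v):=\frac12\sum_{j=1}^\infty\min\Big\{\frac{v_+}{\delta},\frac1j\Big\}^2,
\end{equation}
which rises continuously from $0$ at $v=0$ to $\pi^2/12$ at $v=\delta$. This gives a descent inequality for every kernel and data set on which the margins move slowly (Theorem~\ref{thm:implicit}). For Gaussian kernels we verify the slow motion and find that the iterates descend the \emph{population} version of \eqref{eq:problem}, with $C$ replaced by $\pi^2C/12$ (Theorem~\ref{thm:gauss}).
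\item For the linear kernel, log-concave inputs and Massart noise, we follow the whole trajectory (Theorem~\ref{thm:linear}). The run does not converge, yet all late iterates are within $O((Cm)^{-1/3})$ of the Bayes error and within $O((Cm)^{2/3})$ of the global minimum of \eqref{eq:problem}. The upper limit on $\rho$ in this theorem is sharp up to logarithms: beyond it, every halfspace is close to a fixed point (Proposition~\ref{prop:sharp}).
\end{itemize}
To our knowledge, these are the first guarantees for this algorithm that do not assume its convergence. The first result and the formula for the average multiplier cover the full MKL algorithm. The descent and learning results are proved for fixed kernel weights only.

Several ideas come from elsewhere. Cycles of nonconvex splitting methods are known in particular examples \citep{bauschke}. Averaging over fast oscillations is classical \citep{sanders}, and \citet{cohen} use it to model gradient descent. Halfspaces through the origin can already be learned in our noise model by methods designed for the purpose \citep{dktz,zhangli}, whereas hinge-loss minimization can fail \citep{abhu}. Our Lemma~\ref{lem:landscape} adapts the observation of \citet{dktz} that a narrow ramp loss has no bad stationary points.

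Section~\ref{sec:prob} recalls the algorithm and fixes the statistical setting. Section~\ref{sec:opt} determines the P-stationary points, and Section~\ref{sec:alg} derives the implicit loss. The learning theorem is proved in Section~\ref{sec:learn}, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}

We write $\Nbb_m:=\{1,\dots,m\}$ and $t_+:=\max\{t,0\}$. The index $i\in\Nbb_m$ refers to data and $\ell\in\Nbb_L$ to kernels. The symbols $P$ and $P_m$ denote the data distribution and the empirical distribution, and also the corresponding expectations. Inside an expectation, $v$ stands for $1-yF_z(\xb)$. We put $\xt:=(\kappa(\cdot,\xb),1)$, so that $F_z(\xb)=\ip z\xt$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants whose dependence is stated where they are used.

\section{Problem Formulation}\label{sec:prob}

We first write the algorithm in a form that separates the multipliers from the classifier, and then state our assumptions on the data.

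\subsection{The Algorithm and Its Possible Limits}

Given kernels $\kappa_1,\dots,\kappa_L$ and weights $\db\in\Rbb_+^L$, let $\kappa_\db:=\sum_\ell d_\ell\kappa_\ell$, with kernel matrix $\Kcal(\db)$. The MKL-$L_{0/1}$-SVM minimizes \eqref{eq:problem} over $z$ and over $\db$ in the simplex. Algorithm~1 of \citet{zhushi} represents $f^k=\sum_iw_i^k\kappa_{\db^k}(\cdot,\xb_i)$ and splits the problem by the constraint $\ub=\vb(z)$, with multiplier $\boldsymbol\lambda$ and penalty $\rho$ (their $\rho_1$). Put
\[
z^k:=(f^k,b^k),\quad \vb^k:=\vb(z^k),\quad \mub^k:=-\boldsymbol\lambda^k/\rho,\quad
\tau:=\frac1{\rho m}=\frac{\delta^2}{2Cm},\quad \chi(s):=s\,\one\{0<s<\delta\}.
\]
The proximal step is $u_i^{k+1}=v_i^k+\mu_i^k-\chi(v_i^k+\mu_i^k)$. Substituting it into the other updates gives
\begin{subequations}\label{eq:admm}
\begin{align}
T_k&=\{i:0<v_i^k+\mu_i^k<\delta\},\qquad p_i^k=\chi(v_i^k+\mu_i^k),\label{eq:p}\\
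\wb^{k+1}&=\rho\big[\diag(\mathbf y)\pb^k-\Kcal(\db^k)(\wb^{k+1}-\wb^k)\big],\label{eq:w}\\
b^{k+1}&=b^k+\tau\textstyle\sum_i w_i^{k+1},\label{eq:b}\\
\mu_i^{k+1}&=(\mu_i^k+v_i^{k+1})\,\one\{i\in T_k\}.\label{eq:mu}
\end{align}
\end{subequations}
The weights are updated between \eqref{eq:b} and \eqref{eq:mu}. We use only that $\db^k\ge0$ and $\sum_\ell d^k_\ell\le1$, and that $\db^k=1$ when $L=1$. The case $L=1$ includes any fixed combination of kernels. Throughout, $\mub^0\in[0,\delta]^m$, which covers the usual choice $\mub^0=0$.

\begin{definition}\label{def:P}
We call $z=(f,b)$ P-stationary if there are $\db\ge0$ with $\sum_\ell d_\ell\le1$ and $\mub\in[0,\delta]^m$ such that
\[
f=\rho\sum_i\mu_iy_i\kappa_\db(\cdot,\xb_i),\qquad \sum_i\mu_iy_i=0,\qquad
\mu_iv_i(z)=0\ \text{ and }\ v_i(z)\notin(0,\delta)\quad\text{for all }i.
\]
\end{definition}

This is the definition of \citet{zhushi} with $\gamma=1/\rho$, except that we do not ask $\db$ to be optimal and we allow $v_i=\delta$. Every point that is P-stationary in their sense is so in ours.

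\begin{lemma}\label{lem:rec}
The iterates have the following properties.
\begin{enumerate}[label=(\arabic*)]
\item For every $i$,
\begin{equation}\label{eq:fire}
p_i^{k+1}=\chi\big(p_i^k+v_i^{k+1}+\one\{i\in T_k\}(v_i^{k+1}-v_i^k)\big).
\end{equation}
\item Let $L=1$, $Sh:=P_m[h(\xb)\kappa(\cdot,\xb)]$ and $M(h,c):=(Sh+\tau h,\,P_mh+c)$. Then
\begin{equation}\label{eq:slow}
M(z^{k+1}-z^k)=g^k-\tau(f^k,0),\qquad g^k:=\frac1m\sum_ip_i^ky_i\xt_i.
\end{equation}
\item If $(\wb^k,\db^k,b^k,\mub^k)$ converges, then its limit is P-stationary.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), insert \eqref{eq:mu} into \eqref{eq:p} and use $\mu_i^k=p_i^k-v_i^k$ on $T_k$. For (2), multiply the $i$th row of \eqref{eq:w} by $\tau\xt_i$, sum over $i$, and use \eqref{eq:b}.

For (3), suppose that $i\in T_k$ infinitely often. Then \eqref{eq:mu} gives $v_i=0$ in the limit, and $p_i^k\to\mu_i\in[0,\delta]$ along those $k$. If $i\notin T_k$ infinitely often, then $\mu_i=0$, $v_i\notin(0,\delta)$, and $p_i^k=0$ along those $k$. In all cases $\pb^k\to\mub$. The remaining conditions are the limits of \eqref{eq:w} and \eqref{eq:b}.
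\end{proof}

Part (3) is the portion of the limit theorem of \citet{zhushi} that we need.

\subsection{Statistical Setting}

The data are independent draws from $P$. We consider two models.

\begin{assumption}\label{as:gauss}
The inputs lie in $\Xcal=[0,1]^n$, and $P$ has a density $q_y(\xb)$ that is continuous and positive on $\Xcal$ for both labels $y$. Each $\kappa_\ell$ is a Gaussian kernel $\exp(-\|\xb-\xb'\|^2/2\sigma^2)$ with $\sigma\ge\sigma_0>0$, or a finite convex combination of such kernels.
\end{assumption}

\begin{assumption}\label{as:linear}
We have $n\ge2$, $L=1$ and $\kappa(\xb,\xb')=\xb^\top\xb'$, so that $z=(\ab,b)\in\Rbb^{n+1}$ and $\xt=(\xb,1)$. The input is log-concave with mean zero and identity covariance. The labels have Massart noise \citep{massart}: there are $\beta>0$ and a unit vector $z_*$ such that $\mathbb E[y\mid\xb]\,\sign F_{z_*}(\xb)\ge\beta$ almost surely.
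\end{assumption}

We use two standard tools. The first is the relative Vapnik--Chervonenkis inequality \citep[Theorem~5.1]{bbl}. For a class of sets of VC dimension at most $V\ge1$, with probability at least $1-1/m$ every set $A$ in the class satisfies
\begin{equation}\label{eq:vc}
|P_m(A)-P(A)|\lesssim\sqrt{\zeta P(A)}+\zeta,\qquad\zeta:=\frac{V\log m}m,
\end{equation}
with an absolute constant. The second concerns Assumption~\ref{as:linear}. The density $q$ of any two-dimensional orthogonal projection of $\xb$ is log-concave, and for an absolute $c>0$,
\begin{equation}\label{eq:lc}
q(t,s)\le c^{-1}e^{-c(|t|+|s|)},\qquad P(\|\xb\|>r\sqrt n)\le e^{1-r};
\end{equation}
see \citet[Theorem~2]{kim} and \citet[Lemma~5.17]{lv}.

\section{Optimality Theory}\label{sec:opt}

A P-stationary point leaves the band $0<v<\delta$ free of data. On a large sample this forces $f$ to be steep, while the bound $\mu_i\le\delta$ limits its steepness. In this section we show that the two requirements are incompatible. Constants depend on $P$, $n$ and $\sigma_0$.

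\begin{lemma}\label{lem:poly}
Under Assumption~\ref{as:gauss}, let $f$ belong to the RKHS of $\kappa_\db$, where $\sum_\ell d_\ell\le1$. Then $\|\nabla f(\xb)\|\le\|f\|/\sigma_0$ everywhere. For each $N\ge1$ there is a polynomial $\Pi$ of degree less than $N$ with $\sup_\Xcal|f-\Pi|\lesssim2^{-N}\|f\|$.
\end{lemma}

\begin{proof}
By the reproducing property, an $N$th derivative of $f$ in a unit direction is at most $\|f\|\sqrt{(2N-1)!!}\,\sigma_0^{-N}$ in absolute value. Since $(2N-1)!!\le2^NN!$, the Taylor remainder on $\Xcal$ is at most $\|f\|(\sqrt{2n}/\sigma_0)^N/\sqrt{N!}$.
\end{proof}

\begin{theorem}\label{thm:collapse}
Let Assumption~\ref{as:gauss} hold, with any number $L$ of kernels, and fix $0<a<\min\{1/2,1/n\}$. With probability at least $1-1/m$ for all large $m$, the following is true. For all $(C,\rho)$ with $\sqrt{\rho\delta}\le m^a\min\{1,\delta\}$, every P-stationary point has $f=0$. In particular, for fixed $C$ and $\rho$, the algorithm either fails to converge or converges to a constant classifier.
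\end{theorem}

\begin{proof}
Let $z$ be P-stationary with $B:=\|f\|>0$. Write $F=F_z$ and $\delta':=\min\{1,\delta\}$. Definition~\ref{def:P} gives
\begin{equation}\label{eq:norm}
B^2=\rho\sum_i\mu_iy_iF(\xb_i)=\rho\sum_i\mu_i=2\rho\sum_{y_i=1}\mu_i=2\rho\sum_{y_i=-1}\mu_i.
\end{equation}
Hence both classes contain a point with $\mu_i>0$, so $F$ takes the values $1$ and $-1$ on $\Xcal$. Also $B/\delta'\le m^{a+1/2}\le m$. By Lemma~\ref{lem:poly}, some polynomial $\Pi$ of degree $O(\log m)$ satisfies $|F-\Pi|<\delta'/8$ on $\Xcal$. The sets $\{y=\pm1,\ \Pi\in I\}$, with $\Pi$ of this degree and $I$ an interval, have VC dimension $O(\log^nm)$. We work on the event \eqref{eq:vc} for this class and put $D:=\log^{n+1}m$.

Let $V$ be the smaller of the volumes of $\{F>1-\delta'/4\}$ and $\{F<-1+\delta'/4\}$ in $\Xcal$, and let $\nu:=mV+D\in[1,2m]$. A positive point with $\mu_i>0$ lies in $\{\Pi>1-\delta'/8\}\subset\{F>1-\delta'/4\}$, and similarly for a negative one. So one class has $O(\nu)$ such points, and \eqref{eq:norm} yields
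\begin{equation}\label{eq:steep}
B/\delta'\lesssim m^a\sqrt\nu.
\end{equation}

Next, the set $\{y=1,\ 1-7\delta'/8<\Pi<1-\delta'/8\}$ contains no data, because $0<v<\delta$ on it. Since $q_1$ is bounded below, the band $Z:=\{1-3\delta'/4\le F\le1-\delta'/4\}$ has $\vol Z\lesssim D/m$.

We bound $\vol Z$ from below in two ways. First, $Z$ contains all points of $\Xcal$ within distance $\sigma_0\delta'/(4B)$ of a point where $F=1-\delta'/2$. Therefore $B/\delta'\gtrsim(m/D)^{1/n}$. Since $a<1/n$, \eqref{eq:steep} then gives $\nu\ge2D$ for large $m$, that is, $V\ge\nu/(2m)$.

Second, each level set $\{F=t\}\subset Z$ divides $\Xcal$ into two parts of volume at least $V$. By the relative isoperimetric inequality in the cube, its area is $\gtrsim V^{1-1/n}$. The coarea formula gives
\[
\delta'V^{1-1/n}\lesssim\int_Z\|\nabla F\|\lesssim BD/m.
\]
With \eqref{eq:steep} this becomes $m^{1/n}\nu^{1/2-1/n}\lesssim Dm^a$. The left side is at least $m^{1/n}$ if $n\ge2$ and at least $\sqrt{m/2}$ if $n=1$. This is impossible for large $m$.
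\end{proof}

\section{Algorithm Analysis}\label{sec:alg}

By Theorem~\ref{thm:collapse}, the useful behavior of the algorithm on large samples cannot be read from its limits. We now describe it directly.

\subsection{The Implicit Loss}

Suppose that a margin is frozen at a value $v\in(0,\delta)$. By \eqref{eq:fire}, $p_i^k$ then runs through the cycle $0,v,2v,\dots,Nv$, where $N$ is the largest integer with $Nv<\delta$. Its mean is $\delta\psi(v/\delta)$, where
\[
\psi(t):=\frac t2\sum_{j=1}^\infty\one\{0<jt<1\},\qquad\int_0^1\psi=\sum_{j=1}^\infty\frac1{4j^2}=\frac{\pi^2}{24}.
\]
The loss \eqref{eq:loss} is $\mathcal L_\delta(v)=2\int_0^{v/\delta}\psi$. Accordingly, we define
\[
J_\delta(z):=\frac12\|f\|^2+C\sum_i\mathcal L_\delta(v_i(z)).
\]

For moving margins we need some notation. Let $1/\theta\ge4$ be an integer and $W:=\theta^{-2}$. A bar denotes an average over $W$ steps, as in $\bar z^k:=W^{-1}\sum_{j=k}^{k+W-1}z^j$. Put
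\[
\Bcal:=[-\theta,\theta]\cup\bigcup_{j=1}^{1/\theta}\Big[\frac1j-\theta^2,\frac1j+\theta^2\Big],\qquad
E_\theta:=3\theta\,\one_{[-2,2]}+\one_\Bcal,\qquad\text{so that }\int E_\theta\le16\theta.
\]
When $L=1$, let $|(h,c)|_*^2:=P_mh^2+\tau\|h\|^2+c^2$. Let $\Gamma$ be the least number such that $F_z(\xb_i)^2\le\Gamma|z|_*^2$ for all $z$ and $i$.

\begin{theorem}\label{thm:implicit}
Take any kernels and any data, and suppose that
\begin{equation}\label{eq:speed}
\|\vb^{j+1}-\vb^j\|_\infty\le\theta^4\delta
\end{equation}
for $0\le j<k+W$. Then:
\begin{enumerate}[label=(\arabic*)]
\item For every $i$ and every $\xi$ with $|\xi-v_i^k|\le\theta^2\delta$,
\[
|\bar p_i^k-\delta\psi(\xi/\delta)|\le\delta E_\theta(v_i^k/\delta).
\]
\item If $L=1$ and $e_k:=m^{-1}\sum_iE_\theta(v_i^k/\delta)$, then
\[
J_\delta(\bar z^{k+1})\le J_\delta(\bar z^k)-\frac1{4\tau}|\bar z^{k+1}-\bar z^k|_*^2+2Cm\,\Gamma e_k^2.
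\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first record a consequence of \eqref{eq:fire} and $\mub^0\in[0,\delta]^m$:
\begin{equation}\label{eq:support}
\text{if \eqref{eq:speed} holds for all $j<k$, then $p_i^k=0$ whenever $|v_i^k|>2\delta$.}
\end{equation}

To prove (1), rescale so that $\delta=1$, drop the index $i$, and let $t:=v^k$. For $k<j<k+W$, \eqref{eq:fire} and \eqref{eq:speed} give $p^j=\chi(p^{j-1}+t_j)$ with $|t_j-t|\le\theta^2$. Both $\bar p^k$ and $\psi$ lie in $[0,1]$, so we may assume $t\notin\Bcal$.

\emph{Case 1}: $t<-\theta$ or $t>1+\theta^2$. Then $\psi(\xi)=0$. If $|t|>2$, all $W$ terms of $\bar p^k$ vanish. Otherwise, either every $t_j\le-3\theta/4$ or every $t_j>1$. So at most $2/\theta$ terms are nonzero, and $\bar p^k\le2\theta$.

\emph{Case 2}: $\theta<t<1$. Then $[t-\theta^2,t+\theta^2]\subset(\frac1{N+1},\frac1N)$ for an integer $N<1/\theta$. Any $N$ increments $t_j$ sum to less than $1$, and any $N+1$ sum to more than $1$. Thus $p^j$ reaches zero within $N+1$ steps, and afterwards it moves in cycles of exactly $N+1$ steps. The mean of each cycle is within $N\theta^2/2\le\theta/2$ of $Nt/2$, and so is $\psi(\xi)=N\xi/2$. At most $2/\theta$ of the $W$ terms lie outside complete cycles. The total error is at most $3\theta$.

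To prove (2), let $\Delta=(h,c):=\bar z^{k+1}-\bar z^k$. Since \eqref{eq:slow} is linear, $M\Delta=\bar g^k-\tau(\bar f^k,0)$. Moreover,
\[
\ip\Delta{M\Delta}=|\Delta|_*^2+cP_mh\ge\tfrac12|\Delta|_*^2+\tfrac\tau2\|h\|^2.
\]
Writing $r_i:=\bar v_i^{k+1}-\bar v_i^k=-y_iF_\Delta(\xb_i)$, we obtain
\[
\frac\tau2\big(\|\bar f^{k+1}\|^2-\|\bar f^k\|^2\big)\le-\frac12|\Delta|_*^2-\frac1m\sum_i\bar p_i^kr_i.
\]
The loss term of $\tau J_\delta$ changes by $m^{-1}\sum_ir_i\int_0^1\delta\psi((\bar v_i^k+sr_i)/\delta)\,ds$. Each point $\bar v_i^k+sr_i$ is within $\theta^2\delta$ of $v_i^k$, and $|r_i|\le\sqrt\Gamma|\Delta|_*$. By part (1),
\[
\tau\big(J_\delta(\bar z^{k+1})-J_\delta(\bar z^k)\big)\le-\tfrac12|\Delta|_*^2+\delta e_k\sqrt\Gamma|\Delta|_*\le-\tfrac14|\Delta|_*^2+\delta^2\Gamma e_k^2.
\]
It remains to divide by $\tau=\delta^2/(2Cm)$.
\end{proof}

The proof makes no assumption on the phases of the $m$ cycles. Condition \eqref{eq:speed} will be verified in both applications.

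\subsection{Gaussian Kernels}

Let Assumption~\ref{as:gauss} hold with $L=1$. We keep $\Lambda:=Cm$ fixed, so that the population version of \eqref{eq:problem} is $\frac12\|f\|^2+\Lambda P(v>0)$. The algorithm turns out to follow instead
\[
\Jcal(z):=\frac12\|f\|^2+\frac{\pi^2}{12}\,\Lambda\,P(v>0).
\]

Call $z$ \emph{regular} if $\nabla f\ne0$ on $\Xcal\cap\{|F_z|=1\}$ and $|F_z|$ is not identically $1$ on any facet of $\Xcal$. Let $\Ucal$ be a weakly compact set of regular points, for example a small closed ball around one. Weak convergence in $\Hbb$ implies $C^1$ convergence on compact sets. Hence there is $s_0>0$ such that, for $z\in\Ucal$ and $|s|\le s_0$, the sets $\Xcal\cap\{yF_z=1-s\}$ are smooth hypersurfaces on which $\|\nabla f\|\ge s_0$, and they contain no facet. By analyticity they meet $\partial\Xcal$ in sets of zero area. Define
\[
\Gcal(z,s):=\sum_{y=\pm1}\int_{\Xcal\cap\{yF_z=1-s\}}y\,\xt\,\frac{q_y(\xb)}{\|\nabla f(\xb)\|}\,d\mathcal H^{n-1}(\xb).
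\]
Write the hypersurfaces locally as graphs and apply dominated convergence. This shows that $\Gcal$ is norm-continuous on $\Ucal\times[-s_0,s_0]$, where $\Ucal$ carries the weak topology. By the coarea formula, $v$ has a uniformly bounded density on $[-s_0,s_0]$, and for $\delta\le s_0$,
\begin{equation}\label{eq:coarea}
P[\psi(v/\delta)\,y\xt]=\delta\int_0^1\psi(t)\,\Gcal(z,\delta t)\,dt.
\end{equation}
The left side equals $-\frac\delta2\nabla P[\mathcal L_\delta(v)]$. Letting $\delta\to0$ shows that $\Jcal$ is $C^1$ on the regular set, with
\begin{equation}\label{eq:grad}
\nabla\Jcal(z)=(f,0)-\frac{\pi^2}{12}\Lambda\,\Gcal(z,0).
\end{equation}

\begin{theorem}\label{thm:gauss}
Fix $\Lambda$ and $\Ucal$ as above, and $A,\varepsilon>0$. For each sufficiently small $\delta$, with $C=\Lambda/m$ and $\rho=2C/\delta^2$, the following holds with probability tending to one as $m\to\infty$. If $\|\wb^0\|_1\le A$ and $z^0,\dots,z^{k_2}\in\Ucal$, then $\|z^{k_2+1}-z^{k_2}\|\le\varepsilon$, and for all $k_1\le k_2$,
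\begin{equation}\label{eq:descent}
\Jcal(z^{k_2})+\frac\tau{16}\sum_{k=k_1}^{k_2-1}\|\nabla\Jcal(z^k)\|^2\le\Jcal(z^{k_1})+\varepsilon+\varepsilon\tau(k_2-k_1).
\end{equation}
\end{theorem}

\begin{proof}
Constants depend on $P,\kappa,\Lambda,\Ucal$ and $A$. The symbol $o(\cdot)$ refers to $\delta\to0$, uniformly over runs and iterations. We have $\tau\asymp\delta^2$, and we choose $\theta:=1/\lfloor\delta^{-1/5}\rfloor$.

\emph{Step 1: sampling.} Let $z$ range over $\Ucal$ and $z'=(h,c)$ over the unit ball. Consider the functions
\[
\psi(v/\delta)\,yF_{z'},\qquad\mathcal L_\delta(v),\qquad E_\theta(v/\delta),\qquad\one\{|v|\le2\delta\},\qquad h^2.
\]
The families $\{F_z\}$ and $\{F_{z'}\}$ are precompact in $C(\Xcal)$, the profiles $\psi$ and $E_\theta$ are Riemann integrable, and $v$ has a bounded density near zero. So for fixed $\delta$ these classes have finite $L^1(P)$ bracketing numbers and obey the uniform law of large numbers \citep[Theorem~2.4.1]{vdvw}. We work on the event that $P_m$ and $P$ differ by at most $\delta^3$ on all of them.

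A polynomial of degree less than $N$ satisfies $\sup_\Xcal|\Pi|\le N^n\|\Pi\|_{L^2(\Xcal)}$, as its Legendre expansion shows. Apply this to the polynomial of Lemma~\ref{lem:poly} with $2^{-N}\asymp\delta$. We get $\sup_\Xcal h^2\lesssim N^{2n}(P_mh^2+\tau\|h\|^2)$, and thus $\Gamma\lesssim\log^{2n}(1/\delta)$.

\emph{Step 2: slow motion.} We prove \eqref{eq:speed} for $j\le k_2$ by induction. Suppose that it holds for $j<k$, where $k\le k_2$. By \eqref{eq:support}, $m^{-1}\sum_ip_i^j\lesssim\delta^2$ for $j\le k$.

Let $R:=(S+\tau I)^{-1/2}$ and $Q:=SR^2$, and let $g_f^j$ be the $\Hbb$-component of $g^j$. The definition of $\Gamma$ gives $\|R\kappa(\cdot,\xb_i)\|\le\sqrt\Gamma$. Hence $\|Rg_f^j\|$ and $\|\tau Rf^0\|$ are $O(\sqrt\Gamma\delta^2)$. By \eqref{eq:slow},
\[
\tau Rf^{j+1}=Q(\tau Rf^j)+(I-Q)Rg_f^j.
\]
Since $0\preceq S\preceq I$, we have $\|Q^j(I-Q)\|\le\min\{(j+1)^{-1},(1+\tau)^{-j}\}$, and these bounds sum to $O(\log(1/\delta))$. It follows that $\|\tau Rf^k\|\lesssim\sqrt\Gamma\delta^2\log(1/\delta)$.

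Now $|(f^{k+1}-f^k,0)|_*=\|R(g_f^k-\tau f^k)\|$, and the second component of \eqref{eq:slow} bounds $b^{k+1}-b^k$. Therefore
\[
|z^{k+1}-z^k|_*\lesssim\sqrt\Gamma\,\delta^2\log(1/\delta).
\]
The margins move by $O(\Gamma\delta^2\log(1/\delta))=o(\theta^4\delta)$, which completes the induction. We also obtain $W\|z^{k+1}-z^k\|\le W\tau^{-1/2}|z^{k+1}-z^k|_*=o(1)$.

\emph{Step 3: descent.} Let $k\le k_2-W$. Then $e_k\lesssim\theta\delta$, so the error term in Theorem~\ref{thm:implicit}(2) is $o(\tau)$. Theorem~\ref{thm:implicit}(1) and \eqref{eq:coarea} give $\bar g^k=\frac{\pi^2}{24}\delta^2\Gcal(z^k,0)+o(\tau)$. Since $\delta^2=2\Lambda\tau$ and $\bar f^k=f^k+o(1)$,
\[
M(\bar z^{k+1}-\bar z^k)=-\tau\nabla\Jcal(z^k)+o(\tau).
\]
As $\|M\Delta\|\le2|\Delta|_*$ and $\nabla\Jcal$ is bounded on $\Ucal$, Theorem~\ref{thm:implicit}(2) yields
\[
J_\delta(\bar z^{k+1})\le J_\delta(\bar z^k)-\frac\tau{16}\|\nabla\Jcal(z^k)\|^2+o(\tau).
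\]
Sum this over $k_1\le k\le k_2-W$. The omitted terms of \eqref{eq:descent} contribute $O(\tau W)=o(1)$.

Finally, let $z$ be an average of iterates among $z^0,\dots,z^{k_2}$ that lie within $W$ steps of some $z^k\in\Ucal$. Then $\|z-z^k\|=o(1)$, and $\mathcal L_\delta(v_i(z))=\frac{\pi^2}{12}\one\{v_i^k>0\}$ unless $|v_i^k|\le2\delta$. Hence $J_\delta(z)=\Jcal(z^k)+o(1)$. Taking $k=k_1$ and $k=k_2$ gives \eqref{eq:descent}, also when $k_2-k_1<W$.
\end{proof}

\begin{corollary}\label{cor:trap}
Let $z^\circ$ be a regular local minimizer of $\Jcal$ that is an isolated critical point. There is $r>0$ such that, for all $A,\varepsilon'>0$ and each sufficiently small $\delta$, the following holds with probability tending to one. Every run with $\|z^0-z^\circ\|\le r$ and $\|\wb^0\|_1\le A$ satisfies $\|z^k-z^\circ\|\le\varepsilon'$ for all large $k$. No accumulation point of $(z^k)$ is P-stationary, and the run does not converge.
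\end{corollary}

\begin{proof}
Take for $\Ucal$ a closed ball of regular points, centered at $z^\circ$, in which $z^\circ$ is the only minimizer and the only critical point. On $\Ucal$, each of $\Jcal(z)\to\Jcal(z^\circ)$ and $\nabla\Jcal(z)\to0$ forces $z\to z^\circ$ in norm. To see this, pass to a weakly convergent subsequence and use the weak continuity of $P(v>0)$ and of $\Gcal$, together with \eqref{eq:grad}.

Choose $\eta_0>0$ so that $\Ucal\cap\{\Jcal\le\Jcal(z^\circ)+2\eta_0\}$ lies in the ball of half the radius. Choose $r$ so that $z^0\in\Ucal$ and $\Jcal(z^0)\le\Jcal(z^\circ)+\eta_0$. Given $0<\eta\le\eta_0$, take $\varepsilon\le\eta/2$, less than half the radius, such that $\|\nabla\Jcal\|^2\ge32\varepsilon$ on $\Ucal\cap\{\Jcal\ge\Jcal(z^\circ)+\eta\}$.

Apply \eqref{eq:descent} from the last time at which $\Jcal<\Jcal(z^\circ)+\eta$, or from time $0$ if there is none. By induction the run stays in $\Ucal$. It reaches this sublevel set in finite time, and afterwards $\Jcal\le\Jcal(z^\circ)+2\eta$. For small $\eta$ this gives the first claim.

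We have $f^\circ\ne0$, since otherwise all nearby points $(0,b)$ would be critical. We may therefore assume $\varepsilon'<\|f^\circ\|$. The other claims follow from Theorem~\ref{thm:collapse} and Lemma~\ref{lem:rec}(3).
\end{proof}

\begin{remark}
By \eqref{eq:grad}, the gradient of $\frac12\|f\|^2+\Lambda P(v>0)$ at $z^\circ$ is $(1-12/\pi^2)(f^\circ,0)\ne0$. The factor $\pi^2/12$ thus changes where the iterates settle. The corollary also shows that Lemma~\ref{lem:rec}(3) is false for limits of subsequences.

Points $z^\circ$ as in the corollary exist. Let $x$ be uniform on $[0,1]$ with $P(y=1\mid x)=\frac14+\frac x2$. For $F=a_1(x-\frac12-u)$ with $a_1>0$ and $|u|+1/a_1<\frac12$, one computes $P(v>0)=\frac38+a_1^{-1}+\frac12(u^2+a_1^{-2})$. So $\frac12a_1^2+100P(v>0)$ has a nondegenerate minimum at $u=0$, $a_1\approx4.9$. Now take a Gaussian kernel of width $\sigma$, with the orthonormal basis $(x/\sigma)^je^{-x^2/2\sigma^2}/\sqrt{j!}$, $j\ge0$ \citep{shs}. If $f$ has coefficients $\sigma a_j$, then $F_z=b+\sigma a_0+a_1x+O(\|(a_j)\|_2/\sigma)$ in $C^3[0,1]$. By the implicit function theorem, the minimum persists for $\pi^2\Lambda/12=100\sigma^2$ and large $\sigma$.
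\end{remark}

\section{Learning without Convergence}\label{sec:learn}

For the linear kernel we need neither a regularity hypothesis nor a small $\delta$. Let Assumption~\ref{as:linear} hold, and put
\[
\err(z):=P(yF_z\le0),\qquad\err_0:=\min\{P(y=1),P(y=-1)\},\qquad B_*:=(Cm)^{1/3}.
\]
Thus $\err(z_*)$ is the Bayes error and $\err_0$ is the error of the best constant classifier. Some condition on the start is necessary, since constant classifiers give fixed points of \eqref{eq:admm}.

\begin{theorem}\label{thm:linear}
For all $\beta,\varepsilon_0\in(0,1]$ there is a constant $c_0$ with the following property. Suppose that $m\ge3$,
\begin{equation}\label{eq:range}
B_*\ge c_0\sqrt n\log m\qquad\text{and}\qquad2C\le\rho\le\frac{C^{1/3}m^{4/3}}{c_0^2\,n^3\log^4m}.
\end{equation}
Then, with probability at least $1-2/m$, every run with $\varepsilon_0B_*\le\|\ab^0\|\le B_*$ and $\err(z^0)\le\err_0-\varepsilon_0$ behaves as follows.
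\begin{enumerate}[label=(\arabic*)]
\item For all $k\ge c_0B_*^2/\delta^2$,
\[
\err(z^k)\le\err(z_*)+c_0(Cm)^{-1/3},\qquad J(z^k)\le\inf J+c_0(Cm)^{2/3}.
\]
\item The sequence $(z^k)$ is bounded, and none of its accumulation points is P-stationary. In particular, the run does not converge.
\end{enumerate}
\end{theorem}

Every fixed pair with $\rho\ge2C$ satisfies \eqref{eq:range} for large $m$. The optimality gap is then $O(m^{2/3})$, while $\inf J$ has order $m$ if the Bayes error is positive. With $\rho=2C$ and the largest permitted $C$, the excess error is $O(n^{3/2}\log^2m/m)$ after $O(m^2)$ iterations.

\subsection{The Mean Force}

From now on, implicit constants depend only on $\beta$ and $\varepsilon_0$, and $\delta\le1$. For $z=(\ab,b)$, let $B:=\|\ab\|$, let $\varphi$ be the angle between $z$ and $z_*$, and put
\[
G(z):=P[\delta\psi(v/\delta)\,y\xt]=-\tfrac12\delta^2\,\nabla P[\mathcal L_\delta(v)].
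\]
A \emph{test function} at $z$ is $A(\xb)=\alpha F_z(\xb)+\ip e\xt$ with $|\alpha|\le1$ and $\|e\|\le1$. For an interval $I\subset[-2,2]$, the event $v/\delta\in I$ confines $\xb$ to two slabs of width $\delta|I|/B$ on which $|F_z|\le3$. So \eqref{eq:lc} gives, for all $s\ge0$,
\begin{equation}\label{eq:slab}
P(v/\delta\in I,\ |A|>s)\lesssim\frac{\delta|I|}B\,e^{-cs/2}.
\end{equation}
In particular, for every $z$ with $B>0$,
\begin{equation}\label{eq:Gupper}
\|G(z)\|+|\ip z{G(z)}|\lesssim\delta^2/B.
\end{equation}

\begin{lemma}\label{lem:landscape}
There is $c_1=c_1(\beta,\varepsilon_0)$ such that, if $B\ge c_1$ and $\err(z)\le\err_0-\varepsilon_0/2$, then
\[
\|z\|\asymp B,\qquad\sin\varphi\asymp\varphi,\qquad P(\sign F_z\ne\sign F_{z_*})\lesssim\varphi,\qquad
\ip{z_*}{G(z)}\asymp\frac{\delta^2}B\Big(\varphi+\frac1B\Big).
\]
\end{lemma}

\begin{proof}
Choose orthonormal $\eb_1=\ab/B$ and $\eb_2$ such that, with $t=\eb_1^\top\xb$ and $s=\eb_2^\top\xb$,
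\[
F_z=B(t-t_0),\qquad F_{z_*}=\alpha_1(t-t_0)+\alpha_2s+\alpha_3,\qquad|\alpha_1|\le1.
\]
Let $q$ be the density of $(t,s)$, let $q_1$ be that of $t$, and put $\omega:=|\alpha_2|+|\alpha_3|$. The bound on $\err(z)$ implies that $\{t>t_0\}$ and $\{t<t_0\}$ both have probability at least $\varepsilon_0/2$. Hence $|t_0|\lesssim1$, $\|z\|\asymp B$, and $\sin^2\varphi=\alpha_2^2+\alpha_3^2/(1+t_0^2)\asymp\omega^2$.

Suppose that $\omega$ is below a small constant. Then $|\alpha_1|\gtrsim1$, because $\|z_*\|=1$. The signs of $F_{z_*}$ and $\alpha_1F_z$ agree unless $|t-t_0|\lesssim\omega(1+|s|)$, an event of probability $O(\omega)$. If $\alpha_1$ were negative, we would have $\err(z)\ge1-\err(z_*)-O(\omega)\ge\frac12-O(\omega)$, contrary to the hypothesis. So $\alpha_1\gtrsim1$ and $\varphi<\pi/2$. This proves the second and third claims, which are trivial when $\omega\gtrsim1$.

We next study the slices of $q$. The density $q_1$ is bounded and unimodal, with exponential tails. Since both sides of $t_0$ have mass $\gtrsim1$, there is $r\asymp1$ such that
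\begin{equation}\label{eq:bulk}
q_1\asymp1\quad\text{on }[t_0-3r,t_0+3r].
\end{equation}
For $t$ in this interval, \eqref{eq:bulk} and \eqref{eq:lc} give
\begin{equation}\label{eq:slice1}
\int|\alpha s+\alpha'|\,q(t,s)\,ds\asymp|\alpha|+|\alpha'|\qquad\text{for all }\alpha,\alpha'.
\end{equation}
Let $t$ and $t'=t+2r\lambda$ lie in $[t_0-r,t_0+r]$, with $0<\lambda\le\frac12$. Pick $s'=O(1)$ with $q(t+2r,s')\gtrsim1$. By log-concavity,
\[
q(t',(1-\lambda)s+\lambda s')\ge q(t,s)^{1-\lambda}q(t+2r,s')^\lambda\ge(1-O(\lambda))\,q(t,s).
\]
Thus $\int\phi\,q(t',\cdot)\ge\int\phi\,q(t,\cdot)-O(\lambda)$ for $\phi(s)=1$, $s_+$ and $(-s)_+$. The same argument with the slice at $t'-2r$ gives the reverse inequality. Therefore
\begin{equation}\label{eq:slice2}
\Big|\int(\alpha_2s+\alpha_3)\big(q(t',s)-q(t,s)\big)\,ds\Big|\lesssim\omega|t'-t|.
\end{equation}

Now $v=\delta\xi$ means $t=t_0+yh$, where $h:=(1-\delta\xi)/B\in[0,1/B]$ for $\xi\in[0,1]$. Hence
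\[
\ip{z_*}{G(z)}=\frac{\delta^2}B\int_0^1\psi(\xi)H(\xi)\,d\xi,\qquad
H(\xi):=\sum_{y=\pm1}\int\big[P(y\mid t,s)\,yF_{z_*}\,q\big]_{t=t_0+yh}\,ds.
\]
Clearly $|H|\lesssim\omega+h$. Since $F_{z_*}$ is a function of $(t,s)$, the Massart condition gives $P(y\mid t,s)\,yF_{z_*}\ge\frac12(yF_{z_*}+\beta|F_{z_*}|)$. We use \eqref{eq:slice2} for the first term and \eqref{eq:slice1} for the second, noting that $|\alpha_3+\alpha_1h|+|\alpha_3-\alpha_1h|\ge2|\alpha_3|$. For some $c'\asymp1$ this yields
\[
H\ge\tfrac12\alpha_1h\big(q_1(t_0+h)+q_1(t_0-h)\big)-O(h\omega)+c'\omega.
\]
Recall that $\alpha_1\gtrsim1$ or $\omega\gtrsim1$. In both cases $H\gtrsim\omega+h$ once $c_1$ is large. Since $\int_0^1\psi(\xi)h\,d\xi\asymp1/B$, the last claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

We say that $z$ is \emph{in range} if $B_*/c_2\le B\le c_2B_*$. We choose $c_2$ large, then $\theta$ small, and finally $c_0$ large in terms of both. Implicit constants do not depend on these three choices.

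\emph{Step 1: sampling.} Let $r_m\asymp\sqrt n\log m$ with a large absolute constant. By \eqref{eq:lc}, $\max_i\|\xt_i\|\le r_m$ with probability at least $1-1/m$. We also assume \eqref{eq:vc} for all Boolean combinations of the label and six halfspaces, so that $\zeta\asymp n\log m/m$. The rest of the proof is deterministic. Conditions \eqref{eq:range} imply
\begin{equation}\label{eq:small}
\delta\le1,\qquad r_m\lesssim\frac{B_*}{c_0},\qquad\zeta r_m\lesssim\frac\delta{c_0B_*},\qquad\zeta r_m^2\lesssim\frac1{c_0^2}.
\end{equation}

Integrating \eqref{eq:vc} over the level sets of $\ip e\xt^2$ gives $\|P_m[\xt\xt^\top]-I\|\lesssim\sqrt\zeta+\zeta r_m^2$. Here and below, levels beyond $r_m$ contribute $O(\zeta)$ by the exponential tails. Since $\tau=\delta^2/(2B_*^3)$, we get $\|M-I\|\le\theta$.

Let $z$ be in range, $A$ a test function, and $I\subset[-2,2]$ an interval. Integrate \eqref{eq:vc} over the level sets of $\one\{v/\delta\in I\}\,yA$, or of $\one\{v/\delta\in I\}|A|$, and use \eqref{eq:slab}. On these two functions, $P_m$ and $P$ differ by
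\[
O\big(\sqrt{\zeta\delta/B}+\zeta r_m\big)\le\theta^2\delta/B.
\]
The set $\Bcal$ is a union of $O(1/\theta)$ intervals. Outside $[0,\theta]$, the function $\psi$ has $O(1/\theta)$ bounded monotone pieces, and each piece is a mixture of indicators of intervals. Consequently,
\begin{equation}\label{eq:sample}
\begin{gathered}
\big|(P_m-P)[\psi(v/\delta)\,yA]\big|+P_m\big[E_\theta(v/\delta)|A|\big]\lesssim\theta\delta/B,\\
P_m\big[\one\{|v|\le2\delta\}|A|\big]\lesssim\delta/B.
\end{gathered}
\end{equation}

\emph{Step 2: one window.} Suppose that the iterates so far are in range and satisfy \eqref{eq:speed}. By \eqref{eq:support} and \eqref{eq:sample}, $\|g^k\|\lesssim\delta^2/B$. Also $\tau B\le\theta\delta^2/B$. So \eqref{eq:slow} gives $\|z^{k+1}-z^k\|\lesssim\delta^2/B$, and the margins move by $O(r_m\delta^2/B)\le\theta^4\delta$. By induction, \eqref{eq:speed} holds as long as the iterates are in range. Moreover, they travel a distance of at most $\theta$ in $W$ steps.

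Divide time into windows of $W$ steps. Consider a window that starts at $z=z^k$, and let $\Delta:=z^{k+W}-z^k$. By Theorem~\ref{thm:implicit}(1) and \eqref{eq:sample}, every $z'$ on the segment $[z,z+\Delta]$ satisfies
\begin{equation}\label{eq:force}
\|\bar g^k-G(z')\|+|\ip z{\bar g^k-G(z)}|\lesssim\theta\delta^2/B.
\end{equation}
Summing \eqref{eq:slow} over the window gives
\begin{equation}\label{eq:window}
M\Delta=W\big(\bar g^k-\tau(\bar\ab^k,0)\big),\qquad\text{and hence}\qquad\Delta=W\big(G(z)+O(\theta\delta^2/B)\big).
\end{equation}

\emph{Step 3: the angle.} Suppose that $z$ satisfies the hypotheses of Lemma~\ref{lem:landscape}. Write $\hat z:=z/\|z\|$ and $z_*=\hat z\cos\varphi+u\sin\varphi$, where $u\perp z$ is a unit vector. We use the potential $\Phi(z):=\|z\|\varphi$. It is $4$-Lipschitz. Where $\Phi>0$, its gradient is $\varphi\hat z-u$ and its Hessian is $O(1/\Phi)$.

By Lemma~\ref{lem:landscape} and \eqref{eq:Gupper}, there is $c_3\asymp1$, $c_3\ge1$, such that $\Phi(z)\ge c_3$ implies $\ip u{G(z)}\gtrsim\delta^2/B$. On the other hand, $|\ip{\hat z}{G(z)}|\lesssim\delta^2/B^2$. For a window with $\Phi(z)\ge c_3$, \eqref{eq:window} and $\|\Delta\|\le\theta$ therefore give
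\begin{equation}\label{eq:angle}
\Phi(z)-\Phi(z+\Delta)\gtrsim W\delta^2/B,\qquad\big|\|z+\Delta\|-\|z\|\big|\lesssim\theta W\delta^2/B.
\end{equation}
In such a window \eqref{eq:force} also gives $\ip{G(z')}\Delta>0$ along the segment, so $P[\mathcal L_\delta(v)]$ decreases.

We now check that Lemma~\ref{lem:landscape} remains applicable. We have
\[
\Big|\frac{12}{\pi^2}P[\mathcal L_\delta(v)]-\err(z)\Big|\le P(|F_z|\le1)\lesssim1/B,
\]
and by \eqref{eq:Gupper}, $P[\mathcal L_\delta(v)]$ varies by $O(1/B)$ within any window. If a window starts with $\Phi(z)<c_3$, then $\err(z)\le\err(z_*)+O(1/B)\le\err(z^0)+O(1/B)$. All other windows decrease $P[\mathcal L_\delta(v)]$. By induction, as long as the iterates are in range,
\[
\err(z^k)\le\err(z^0)+O(c_2/B_*)\le\err_0-\varepsilon_0/2.
\]

\emph{Step 4: the norm.} We show that the iterates stay in range. Consider first the windows before the first one that starts with $\Phi<c_3$. By \eqref{eq:angle}, the total change of $\|z\|$ over them is $O(\theta\Phi(z^0))\le\|z^0\|/2$. So $B\asymp B_*$ in this phase, and it lasts $O(B_*^2/\delta^2)+W$ iterations.

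Afterwards $\Phi\le c_3+2$ at all times, because $\Phi$ varies by at most $4\theta$ within a window and decreases over each window that starts with $\Phi\ge c_3$. Thus $\varphi\lesssim1/B$. Decompose $z_*$ as in Step~3, and apply \eqref{eq:force} to each part. With Lemma~\ref{lem:landscape} this gives
\begin{equation}\label{eq:radial}
\ip{z_*}{\bar g^k}=\ip{z_*}{G(z)}+O(\theta\delta^2/B^2)\asymp\delta^2/B^2.
\end{equation}
Also $\ip{z_*}{(\bar\ab^k,0)}=B^2/\|z\|+O(1)\asymp B$.

Consider the linear functional $\ip{z_*}{Mz}$, which is $\asymp B$ in this phase. By \eqref{eq:window} and \eqref{eq:radial}, its increment over a window is
\[
W\delta^2\Big(\frac{\gamma_1}{B^2}-\frac{\gamma_2B}{B_*^3}\Big)\qquad\text{with }\gamma_1\asymp\gamma_2\asymp1.
\]
This is positive when $B/B_*$ is below a small constant and negative when $B/B_*$ is above a large one. Its size is at most $2\theta$. Hence $B\asymp B_*$ persists, with constants independent of $c_2$. For large $c_2$ the iterates never leave the range.

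\emph{Step 5: conclusion.} For $k\ge c_0B_*^2/\delta^2$ we have $B\asymp B_*$ and $\varphi\lesssim1/B_*$. Lemma~\ref{lem:landscape} gives the bound on $\err(z^k)$.

Let $\hat e:=P_m(y\ne\sign F_{z_*})$. A margin violation of $z^k$ is an error of $z_*$, or lies in $\{|F_{z^k}|<1\}\cup\{\sign F_{z^k}\ne\sign F_{z_*}\}$. This union has empirical measure $O(1/B_*)$ by \eqref{eq:vc}. So $J(z^k)\le Cm\hat e+O(B_*^2)$.

Conversely, take any halfspace classifier, and let $Z$ be the set where it differs from $\sign F_{z_*}$. By the Massart condition and \eqref{eq:vc}, its empirical error is at least
\[
\hat e+\beta P(Z)-O\big(\sqrt{\zeta P(Z)}+\zeta\big)\ge\hat e-O(\zeta).
\]
Every error is a margin violation, and $\zeta\lesssim1/B_*$. Hence $\inf J\ge Cm\hat e-O(B_*^2)$, which proves (1).

An accumulation point $z$ satisfies the hypotheses of Lemma~\ref{lem:landscape}, is in range, and has $\varphi\lesssim1/B$. As in \eqref{eq:radial}, \eqref{eq:sample} gives $P_m[\psi(v/\delta)\,yF_{z_*}]>0$. So some $v_i(z)$ lies in $(0,\delta)$, and $z$ is not P-stationary. Lemma~\ref{lem:rec}(3) completes the proof of (2).\qed

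\subsection{Large Penalty Parameters}

Convergence theorems for nonconvex ADMM usually ask for a large penalty. The next result shows that beyond the range \eqref{eq:range}, convergence no longer says anything about the quality of the classifier.

\begin{proposition}\label{prop:sharp}
Fix $C$ and a distribution that satisfies Assumption~\ref{as:linear}, with $P(y\mid\xb)\ge\eta>0$ for both labels. Let $\rho/m^{4/3}\to\infty$. Let $F^\circ$ be any affine function that takes both signs with positive probability. Then, with probability tending to one, \eqref{eq:admm} has a fixed point $(z,\mub)$ with
\[
B_*\lesssim\|\ab\|\le B_*\qquad\text{and}\qquad P(\sign F_z\ne\sign F^\circ)\lesssim m^{-1/3}.
\]
Here the constants depend on $C$, $P$ and $F^\circ$.
\end{proposition}

\begin{proof}
Normalize $\|\nabla F^\circ\|=B_*$. Let $z$ be the hard-margin SVM solution on $\mathcal I:=\{i:y_iF^\circ(\xb_i)\ge1\}$, so that $\|\ab\|\le B_*$. The set $\{yF^\circ\ge1,\ yF_z<1\}$ contains no data, and by \eqref{eq:vc} it has probability $O(\log m/m)$. Both labels have conditional probability at least $\eta$, so $F_z\sign F^\circ\ge1$ outside a set of inputs of probability $O(1/B_*)$. This proves the claim on signs and shows that $P(|F_z|<1)\lesssim1/B_*$. Since $F_z$ takes both signs with probability $\gtrsim1$, \eqref{eq:bulk} gives $\|\ab\|\gtrsim B_*$.

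Write the hard-margin multipliers as $\rho\mu_i$, with $\mu_i=0$ outside $\mathcal I$. They sum to $\|\ab\|^2\le B_*^2<\sqrt{2C\rho}=\rho\delta$, so every $\mu_i<\delta$. Given $\mathcal I$ and its points, the other points are independent draws from $P$ conditioned on an event of probability at least $\eta$. The expected number of them with $0<v_i\le\delta$ is $O(m\delta/B_*)=O(m^{2/3}/\sqrt\rho)\to0$. When there is none, \eqref{eq:p} gives $\pb=\mub$. The KKT conditions of the hard-margin problem then say that $\wb=\rho\diag(\mathbf y)\mub$, $b$ and $\mub$ are fixed by \eqref{eq:admm}.
\end{proof}

Take $F^\circ$ better than the constant classifiers but worse than the Bayes classifier. The fixed point then meets the starting conditions of Theorem~\ref{thm:linear} for some $\varepsilon_0$, and its error never improves. The exponent $4/3$ in \eqref{eq:range} is therefore optimal.

\section{Conclusion}\label{sec:concl}

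We have answered the convergence question of \citet{zhushi} in the negative, on typical data. On large noisy samples, their algorithm with Gaussian kernels has no limit other than a constant classifier. For a fixed kernel, its oscillating multipliers replace the $(0,1)$ loss by the continuous loss \eqref{eq:loss}. For the linear kernel with log-concave inputs and Massart noise, this carries the iterates to a nearly global solution.

Some questions remain. Theorem~\ref{thm:gauss} stops at irregular points and keeps $Cm$ fixed, so a global learning theorem for Gaussian kernels is still missing. The descent inequality should also be extended to moving kernel weights. Finally, a factor $\log^4m$ separates Theorem~\ref{thm:linear} from Proposition~\ref{prop:sharp}.

\end{document}
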